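# Counting Saddles in Ordered PCA: From $n^p$ to Polynomially Many, up to Symmetry, on Data with Eigengaps

Claude

*Autonomous unpublished manuscript*

## Abstract

The nested loss of Oftadeh et al. trains a linear autoencoder to find the first $p$ ordered eigenvectors of an $n\times n$ covariance matrix. We ask how many of its saddle points a better loss could remove.

If decoder columns may not vanish, as those authors assume, none can be removed in the sense of Morse theory. For distinct positive eigenvalues, we prove that their loss is a perfect Morse–Bott function modulo column scalings, with total count $n^p$. No coercive Morse–Bott loss with that symmetry has a smaller count at any index. Our classification also disproves their conjecture on rank-deficient critical points.

If columns may vanish and the spectrum has gaps, nearly all saddles can be removed. Suppose the eigenvalues lie in $[\delta,1]$, all gaps are at least $\delta$, and the first $p$ gaps are at least $\gamma$. We construct one smooth per-example loss with $O(np\gamma^{-1}\log n)$ weights that has only $O(n^2p\log(1/\delta))$ critical points, up to column signs, on every such data set. One is the global minimum and gives the exact ordered eigenvectors. All others are strict saddles. This is an existence result and makes no claim about training speed.

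## 1 Introduction

A linear autoencoder (LAE) trained with squared error finds the principal subspace, but no preferred basis of it (Baldi & Hornik, 1989). Oftadeh et al. (2020) add up the errors of the first $1,2,\dots,p$ hidden units. The local minima of this nested loss are the ordered eigenvectors, and its critical points form a subset of the classical ones. Even so, $n!/(n-p)!$ full-rank critical points remain up to scaling, and all but one are saddles. This paper determines how much further the critical set can be reduced in two settings.

The nested loss is an average of nested dropout (Rippel et al., 2014). Bao et al. (2020) study its conditioning, and related prefix losses appear in Talukder et al. (2026) and Schreiber et al. (2026). The closest work on counting is Kunin et al. (2019), who find the $\binom np$ critical points of the reconstruction error on the Grassmannian, with their indices. Weighted traces on flag manifolds are classical perfect Morse functions (Duistermaat et al., 1983). Neither space contains rank-deficient decoders.

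Weight decay removes the critical points belonging to small eigenvalues, but leaves at least $2^p$ when $p$ components survive (Kunin et al., 2019; Bao et al., 2020). Fitting the whole covariance is convex, but needs $n(n+1)/2$ weights and a separate eigendecomposition. To our knowledge, no earlier per-example loss for ordered PCA has subquadratically many weights and polynomially many critical points on all data with given gaps.

We first show that the nested loss has exactly the saddles forced by the topology of decoders without zero columns. We then bypass this obstruction by allowing units to switch off. After each decoder column, auxiliary weights test whether an eigenvalue was skipped. If so, weight decay holds the later columns at zero, and a whole branch of critical points collapses. A fixed test vector could be orthogonal to the skipped eigenvector, so ours depends on the eigenvalues found so far. We prove that no data set with the stated gaps deceives many of these tests.

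Several ingredients are borrowed. Without the tests, our limiting equations are a triangular deflation scheme like those of Sanger (1989) and Gao et al. (2022). Detecting eigenvalues with a filtered random vector is standard (Kuczyński & Woźniakowski, 1992). Deriving a test from the candidate answer resembles the Fiat–Shamir heuristic, used in linear algebra by Dumas & Kaltofen (2014). Hubáček & Yogev (2017) encode computations in landscapes to prove hardness.

## 2 The Loss Functions and Review of Final Results

Let $X\in\mathbb R^{n\times m}$ contain centered samples, let $\Sigma=XX'/m$, and fix $1\le p<n$. A prime denotes transposition. The decoder $A\in\mathbb R^{n\times p}$ has columns $a_i$, and the encoder $B$ has rows $b_i'$. For weights $w_l>0$, the nested loss is

$$L(A,B)=\frac1m\sum_{l=1}^p w_l\Big\|X-\sum_{i\le l}a_ib_i'X\Big\|_F^2. \tag{1}$$

Oftadeh et al. use equal weights.

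**Assumption 1.** The eigenvalues of $\Sigma$ satisfy $\lambda_1>\dots>\lambda_n>\lambda_{n+1}:=0$. Its unit eigenvectors are $u_1,\dots,u_n$.

The new loss requires a quantitative version, with given $0<\delta\le\gamma$.

**Assumption 2.** We have $\lambda_1\le1$, $\lambda_k-\lambda_{k+1}\ge\gamma$ for $k\le p$, and $\lambda_k-\lambda_{k+1}\ge\delta$ for $k\le n$. In particular, $\delta\le1/n$.

The weights of the new loss are $A$ and matrices $Y_1,\dots,Y_{p-1}\in\mathbb R^{n\times K}$ with columns $y_{il}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put

$$\eta=\frac1{200n^2},\qquad \rho_l=2K+l,\qquad r_i=\|a_i\|^2,\qquad z_i=\sum_{l=1}^K\psi_{il}(r_1,\dots,r_i)\,y_{il}.$$

Proposition 1 supplies $K$ and the polynomials $\psi_{il}$. Starting from $E_0=0$ and $r_0=1$, accumulate the evidence of a mistake:

$$E_i=2E_{i-1}+2\chi\Big(\frac{\|z_i\|^2}{4\eta^2n}\Big)+2\chi\Big(1+\frac{r_i-r_{i-1}}\delta\Big)+2\chi\Big(\frac{r_i+\|Y_i\|_F^2}{n+1}\Big). \tag{2}$$

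The three tests detect a skipped eigenvalue, a wrong order, and oversized weights. With probe functions $v_i$ supplied by Proposition 2, define

$$f_i=\tfrac14\|a_i\|^4-\tfrac12a_i'\Sigma a_i+\sum_{j<i}(a_j'a_i)^2+\chi(E_{i-1})\|a_i\|^2,$$

$$g_i=\sum_{l=1}^K\Big(\tfrac12y_{il}'(\rho_lI-\Sigma)y_{il}-y_{il}'v_i(r_1,\dots,r_i)\Big),$$

$$F=\sum_{i=1}^p\varepsilon^{2i}f_i+\sum_{i=1}^{p-1}\varepsilon^{2i+1}g_i. \tag{3}$$

Since $F$ is affine in $\Sigma$, it is an average of per-example losses: replace $\Sigma$ by $xx'$.

*Claim.* The two results are as follows.

---

Under Assumption 1, $L$ has Morse–Bott count $n^p$ on decoders without zero columns, modulo scalings. This is optimal at every index among coercive Morse–Bott losses with that domain and symmetry.

Under Assumption 2, for suitable probes and small $\varepsilon$, the loss $F$ has $O(n^2p\log(1/\delta))$ critical points up to signs. Its local minima are global and give the exact ordered eigenvectors.

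---

## 3 Notation

A function is *coercive* if its sublevel sets are compact. A *strict saddle* is a critical point whose Hessian has a negative eigenvalue. The *index* is the number of negative eigenvalues.

A smooth function $G$ is *Morse–Bott* if each component $\mathcal C$ of its critical set is a manifold whose tangent spaces are the kernels of the Hessian. Write

$$\mathcal M_G(t)=\sum_{\mathcal C}t^{\operatorname{index}(\mathcal C)}P_{\mathcal C}(t),$$

where $P$ denotes the Poincaré polynomial with coefficients in $\mathbb Z_2$. The *count* is $\mathcal M_G(1)$. If every critical point is nondegenerate, the coefficient of $t^j$ is the number of critical points of index $j$. The function is *perfect* if $\mathcal M_G$ equals the Poincaré polynomial of its domain. We write $[k]=1+t+\dots+t^{k-1}$, which is $P_{\mathbb{RP}^{k-1}}(t)$, and $[0]=0$.

For $L$, a *pattern* is a sequence $\kappa\in\{1,\dots,n,*\}^p$ whose numerical letters are distinct and whose first letter is numerical. Let $\nu_i$ count the numerical letters before position $i$.

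For $F$, a *word* is a sequence $\kappa_1\le\dots\le\kappa_i$ in $\{1,\dots,n+1\}$, with $0\le i<p$, in which only $n+1$ may repeat. The letter $n+1$ stands for a zero column. Put $\lambda_\kappa=(\lambda_{\kappa_1},\dots,\lambda_{\kappa_i})$. The word $(1,\dots,i)$ is *correct*, and every other word is *wrong*. A wrong word has $\kappa_i>i$, so its least missing letter $k(\kappa)$ is at most $i$.

## 4 Main Theorems

We begin with the full critical set of $L$, including its rank-deficient part.

**Theorem 1.** *Under Assumption 1, the critical points of $L$ without zero decoder columns form one manifold for each pattern $\kappa$, given by:*

- *if $\kappa_i\ne*$, then $a_ib_i'=u_{\kappa_i}u_{\kappa_i}'$;*
- *if $\kappa_i=*$, then $b_i=0$, and $a_i$ is any nonzero vector in the span of the preceding columns.*

*Modulo $(A,B)\mapsto(AD,D^{-1}B)$, with $D$ invertible and diagonal, $L$ is coercive and Morse–Bott on this domain. The manifold of $\kappa$ becomes $\prod_{\kappa_i=*}\mathbb{RP}^{\nu_i-1}$ and has index*

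$$\sum_{\kappa_i=*}(n-\nu_i)+\sum_{\kappa_i\ne*}\#\{q<\kappa_i:\ q\notin\{\kappa_1,\dots,\kappa_{i-1}\}\}. \tag{4}$$

*Consequently, $\mathcal M_L(t)=[n]^p$.*

See Appendix A.2 for the proof.

**Corollary 1.** *Consider a smooth loss $G$ defined on all decoders without zero columns and any number of further unconstrained weights. Suppose it is invariant under column scalings, or only under column sign changes, with the group acting linearly on the further weights. If $G$ is coercive and Morse–Bott on the quotient, then $\mathcal M_G(t)\ge[n]^p$ coefficient by coefficient. Under Assumption 1, $L$ attains equality.*

*Remark 1.* The inequality is standard Morse theory, and it holds however $G$ depends on the data. The new point is that $L$ attains it. Its rank-deficient saddles supply exactly the count $n^p-n!/(n-p)!$ that its full-rank critical points leave missing.

We now turn to $F$, which is also defined at zero columns. The first proposition shows that $z_i$ measures the overlap of the probe with a skipped eigenvector.

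**Proposition 1.** *There are $K=O(\gamma^{-1}\log n)$ and polynomials $\psi_{il}$, independent of $\Sigma$, with the following property under Assumption 2. Let $\kappa$ be a word of length $i\ge1$, let $(r_1,\dots,r_i)=\lambda_\kappa$, and let $y_{il}=(\rho_lI-\Sigma)^{-1}v$ with $v\in[-1,1]^n$. Then*

$$\|z_i\|\le2\eta\sqrt n\quad\text{if $\kappa$ is correct},\qquad \|z_i\|\ge(1-\eta)|u_{k(\kappa)}'v|\quad\text{if $\kappa$ is wrong}.$$

See Appendix A.3 for the proof.

Call a wrong word of length $i$ *undetected* if $|u_{k(\kappa)}'v_i(\lambda_\kappa)|\le3\eta\sqrt n$. It *survives* if all its wrong prefixes, including itself, are undetected.

**Proposition 2.** *There are smooth, compactly supported probes $v_i:[0,\infty)^i\to[-1,1]^n$ and $N_0=O(np\log(1/\delta))$ such that, for every $\Sigma$ satisfying Assumption 2, fewer than $N_0$ wrong words survive.*

See Appendix A.4 for the proof.

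**Theorem 2.** *Given $n,p,\gamma,\delta$, choose the polynomials and probes above. There is $\varepsilon>0$ such that, for every $\Sigma$ satisfying Assumption 2:*

1. *$F$ is smooth and coercive, and has $O(np\gamma^{-1}\log n)$ weights.*
2. *Up to signs of the decoder columns, $F$ has at most $3(n+1)(N_0+p)=O(n^2p\log(1/\delta))$ critical points.*
3. *Up to these signs, $F$ has exactly one local minimum. It is global, and its decoder is $[u_1,\dots,u_p]D$ for an invertible diagonal $D$.*
4. *Every other critical point is a strict saddle.*

*The implied constants are absolute.*

See Appendix A.5 for the proof.

*Remark 2.* The auxiliary terms do exert a force on the decoder at the minimum. However, they read only its column norms. The force therefore changes lengths without changing directions, which is why recovery is exact for $\varepsilon>0$.

*Remark 3.* The small count does not come from merging many saddles into highly degenerate ones. In the proof, each limiting critical point has at most one degenerate direction and splits into at most three points under a small perturbation.

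## 5 Examples

**The conjecture on rank-deficient points.** In their Remark 4, Oftadeh et al. conjecture that a critical decoder of rank $r<p$ must begin with a block of eigenvector columns that already has rank $r$. Take $p=4$ and

$$A=[u_1,\ u_2,\ u_1+u_2,\ u_3],\qquad B=[u_1,\ u_2,\ 0,\ u_3]'.$$

This point is critical, with pattern $(1,2,*,3)$. Any initial block of rank three contains $u_1+u_2$, which is not an eigenvector. The conjecture is therefore false, and Theorem 1 gives the correct description.

**The size of the reduction.** Let $p=\lfloor n^{1/3}\rfloor$, $\gamma=1/(2p)$ and $\delta=n^{-2}$. On every data set satisfying Assumption 2, $L$ has $\exp(\Theta(n^{1/3}\log n))$ isolated saddles modulo scaling. On the same data, $F$ uses $O(n^{5/3}\log n)$ weights and has $O(n^{7/3}\log n)$ critical points modulo signs.

## 6 Conclusion

Among coercive, scale-invariant Morse–Bott losses on decoders without zero columns, the nested loss has the smallest possible count. Once columns may vanish, its guarantees on data satisfying Assumption 2 can be kept with only polynomially many saddles up to sign.

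The loss $F$ is not a practical training method. Its probes come from a random table of exponential size, and $\varepsilon$ comes from a compactness argument. We do not know whether an explicit, well-conditioned loss can do the same, and we do not claim that the polynomial in Theorem 2 is optimal.

## Appendix A: Proofs

### A.1 Preliminaries

We use two known results.

**Morse–Bott inequalities** (Bott, 1954). A coercive Morse–Bott function $G$ on a manifold $\Omega$ without boundary satisfies $\mathcal M_G\ge P_\Omega$ coefficient by coefficient.

**Step approximation** (Low & Chuang, 2017; Gilyén et al., 2019). For $\gamma\in(0,1]$ and $\xi\in(0,1/2)$, there is a real polynomial $s$ of degree $O(\gamma^{-1}\log(1/\xi))$ such that $|s(x)-\mathbf 1_{x>0}|\le\xi$ whenever $\gamma/2\le|x|\le2$.

**Lemma 1.** *Under Assumption 1, let $J\subseteq\{1,\dots,n\}$, $\mu\ge0$, and $H=\mu I-\Sigma+2\sum_{k\in J}\lambda_ku_ku_k'$. The critical points of $\frac14\|a\|^4+\frac12a'Ha$ are $0$ and $\pm\sqrt{\lambda_k-\mu}\,u_k$, for $k\notin J$ with $\lambda_k>\mu$. The only degenerate case is $a=0$ with $\mu=\lambda_k$ for some $k\notin J$. The Hessian kernel is then $\mathbb Ru_k$.*

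*Proof.* Criticality means $Ha=-\|a\|^2a$. The eigenvalues of $H$ are $\mu+\lambda_k$ for $k\in J$ and $\mu-\lambda_k$ otherwise. They are distinct, which gives the list. The Hessian is $H+\|a\|^2I+2aa'$. At a nonzero critical point, its eigenvalues are $2\|a\|^2$ and differences of distinct eigenvalues of $H$. At zero it equals $H$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

Put $M=\Sigma^{1/2}$, $\sigma_k=\sqrt{\lambda_k}$, $c_i=Mb_i$, $T_i=\sum_{l\ge i}w_l$ and $T_{p+1}=0$. Then

$$L=\sum_lw_l\Big\|M-\sum_{i\le l}a_ic_i'\Big\|_F^2.$$

A bound on $L$ bounds every $a_ic_i'$. Normalizing $\|a_i\|=1$ therefore proves coercivity on the quotient.

**Critical points.** The gradient equations are

$$R_ic_i=0,\qquad a_i'R_i=0,\qquad\text{where } R_i=T_iM-\sum_lT_{\max(i,l)}a_lc_l'. \tag{5}$$

Call $i$ *active* if $c_i\ne0$. We claim that $a_i\perp a_j$ and $c_i\perp c_j$ whenever $i<j$ and $j$ is active.

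The difference $R_i/T_i-R_j/T_j$ has the form $\sum_{l>i}\tau_la_lc_l'$, with $\tau_j=1-T_j/T_i>0$. Pairing it with $(a_i,c_j)$ and with $(a_j,c_i)$, and using (5), gives

$$\sum_{l>i}\tau_l(a_i'a_l)(c_l'c_j)=0,\qquad \sum_{l>i}\tau_l(a_j'a_l)(c_l'c_i)=0.$$

Use downward induction on $i$. Inactive indices $l$ contribute nothing. Active indices $l\ne j$ contribute nothing by the induction hypothesis. Only $l=j$ remains in each sum, which proves the claim.

For active $i$, equation (5) now reads $Mc_i=\|c_i\|^2a_i$ and $Ma_i=\|a_i\|^2c_i$. Hence $a_ic_i'=\sigma_ku_ku_k'$ for some $k=:\kappa_i$. These letters are distinct by orthogonality. Put $\kappa_i=*$ for inactive $i$.

Let $j(q)$ be the position of the letter $q$, or $p+1$ if it is absent. Let $\mathcal U_i=\operatorname{span}\{u_q:j(q)\le i\}$. Then

$$R_iu_q=\begin{cases}\sigma_q(T_i-T_{j(q)})u_q,&j(q)>i,\\0,&j(q)\le i.\end{cases} \tag{6}$$

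For inactive $i$, equation (5) thus says exactly that $a_i\in\mathcal U_i$. Since $a_1\ne0$, the first index is active. Conversely, (6) shows that every point listed in the theorem satisfies (5).

**The Hessian.** Rescale so that $a_i=u_{\kappa_i}$ for active $i$. Under perturbations $(\alpha_i,\beta_i)$ of $(a_i,c_i)$, the quadratic part of $L$ is

$$Q=\sum_lw_l\|Z_l\|_F^2-2\sum_i\alpha_i'R_i\beta_i,\qquad Z_l=\sum_{i\le l}(\alpha_ic_i'+a_i\beta_i').$$

We split $Q$ into three parts by invertible changes of variables.

1. Let $i$ be inactive. Then $\alpha_i$ occurs only in $-2\alpha_i'R_i\beta_i$, so its $\nu_i$ coordinates in $\mathcal U_i$ do not occur at all. Since $R_i$ is invertible on $\mathcal U_i^\perp$, a shift of $\alpha_i$ absorbs all other terms containing the $\mathcal U_i^\perp$ component of $\beta_i$. This splits off a nondegenerate form with $n-\nu_i$ eigenvalues of each sign. In the remaining form, $\beta_i\in\mathcal U_i$ for every inactive $i$.

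2. Let $i$ be active, with $k=\kappa_i$. For each $q$ with $j(q)>i$, put $x=u_q'\alpha_i$ and $y=u_q'\beta_i$. For $i\le l<j(q)$, the entries $(q,k)$ and $(k,q)$ of $Z_l$ in the eigenbasis are $\sigma_kx$ and $y$. Together with (6), they contribute
$$(T_i-T_{j(q)})(\sigma_k^2x^2+y^2-2\sigma_qxy).$$
This form is nondegenerate. It has index one if $q<k$ and index zero otherwise. These forms account for all remaining terms involving $R_i$, and for all entries of $Z_l$ outside its $\mathcal U_l\times\mathcal U_l$ block.

3. What remains is $\sum_lw_l\|\tilde Z_l\|_F^2$, where $\tilde Z_l$ is that block. It is positive definite in the increments $\tilde Z_l-\tilde Z_{l-1}$. For inactive $l$, the increment is $a_l\beta_l'$, which determines $\beta_l$.

   For active $l$, with $k=\kappa_l$, the increment is a new row and column. Its off-diagonal entries are the coordinates of $\sigma_k\alpha_l$ and $\beta_l$ in $\mathcal U_{l-1}$, shifted by multiples of variables from part 2. Its diagonal entry is $\sigma_ku_k'\alpha_l+u_k'\beta_l$. Use these entries as variables in place of those coordinates and $u_k'\beta_l$. Only $u_k'\alpha_l$ is then absent from $Q$.

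The index is therefore (4). The nullity is the number of active indices plus $\sum_{\kappa_i=*}\nu_i$, which is the dimension of the critical manifold before taking the quotient. Its tangent space lies in the kernel, so the two agree. Thus $L$ is Morse–Bott. Passing to the quotient removes only the $p$ scaling directions.

**The count.** Build a pattern from left to right, and suppose $\nu$ numerical letters have been used. By (4), the choices of a new numerical letter contribute the factor $[n-\nu]$. The choice $*$ contributes $t^{n-\nu}[\nu]$. Their sum is $[n]$, whatever the earlier choices were. Hence $\mathcal M_L=[n]^p$.

For the corollary, shrink the further weights to zero and normalize the decoder columns. This retracts the quotient onto $(\mathbb{RP}^{n-1})^p$ by a deformation. Its Poincaré polynomial is $[n]^p$, and the Morse–Bott inequalities apply. ∎

### A.3 Proof of Proposition 1

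Take the step polynomial $s$ with $\xi=\eta/(2p)$, and let $K=1+\deg s$. For $r=(r_1,\dots,r_i)$, define

$$\varphi_r(x)=s\big(x-r_i-\tfrac\gamma2\big)-\sum_{j<i}\Big(s\big(x-r_j+\tfrac\gamma2\big)-s\big(x-r_j-\tfrac\gamma2\big)\Big).$$

Let $\Delta(x)=\prod_{l=1}^K(1-x/\rho_l)$. It lies in $[1/2,1]$ for $x\in[0,1]$. Partial fractions give

$$\frac{\varphi_r(x)}{\Delta(x)}=\sum_{l=1}^K\frac{\psi_{il}(r)}{\rho_l-x},$$

with coefficients polynomial in $r$. Thus $z_i=\varphi_r(\Sigma)\Delta(\Sigma)^{-1}v$.

In both cases below, Assumption 2 places every argument of $s$ in the range where the approximation holds. Replacing $s$ by the exact step changes $\varphi_r$ by at most $\eta$.

Suppose $\kappa$ is correct. At $\lambda_k$ with $k\ge i$, all exact steps vanish. At $\lambda_k$ with $k<i$, the first step cancels the summand $j=k$, and the other summands vanish. So $|\varphi_r(\lambda_k)|\le\eta$ for all $k$, and $\|z_i\|\le2\eta\sqrt n$.

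Suppose $\kappa$ is wrong, and let $k=k(\kappa)$. Then $\lambda_k\ge r_i+\gamma$, and $|\lambda_k-r_j|\ge\gamma$ for every $j$. Hence $\varphi_r(\lambda_k)\ge1-\eta$, and $\|z_i\|\ge|u_k'z_i|\ge(1-\eta)|u_k'v|$. ∎

### A.4 Proof of Proposition 2

**Random probes.** Put $\zeta=\delta/4$, $h=\zeta^p$, and $\operatorname{key}(r)=\sum_{j\le i}\zeta^jr_j$. If two words of equal length first differ at position $j<p$, the keys of their eigenvalue lists differ by at least

$$\zeta^j\Big(\delta-\frac\zeta{1-\zeta}\Big)\ge2\zeta^{j+1}\ge2h. \tag{7}$$

All these keys lie in $[0,1]$.

Fix a smooth $\omega\ge0$, supported in $(-1,1)$, whose integer translates sum to one. Draw vectors $v_{i,q}$ independently and uniformly from $[-1,1]^n$, and set

$$v_i(r)=\sum_{q=0}^{\lceil1/h\rceil}\omega\big(\operatorname{key}(r)/h-q\big)\,v_{i,q}.$$

These functions take values in $[-1,1]^n$ and have compact support in $[0,\infty)^i$. They are $O(\sqrt n/h)$-Lipschitz from the maximum norm to the Euclidean norm.

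Fix a spectrum satisfying Assumption 2. By (7), distinct words use disjoint sets of random vectors, so their probes are independent. Each such probe gives weight at least $1/2$ to one random vector. A fixed unit vector $u$ has a coordinate of magnitude at least $n^{-1/2}$. Condition on everything except that coordinate of that random vector. Then $u'v_i(\lambda_\kappa)$ is uniform on an interval of length at least $n^{-1/2}$. Therefore

$$\Pr\big(|u'v_i(\lambda_\kappa)|\le4\eta\sqrt n\big)\le8\eta n. \tag{8}$$

**A net of data sets.** Choose a maximum-norm net inside the set of admissible spectra, with mesh $c\eta h$ for a small absolute constant $c$. For each of $u_1,\dots,u_p$, choose an $\eta/2$-net of the unit sphere. The product $\mathcal N$ of these nets satisfies

$$\log|\mathcal N|=O\Big(n\log\frac1{\eta h}+np\log\frac1\eta\Big)=O\Big(np\log\frac1\delta\Big).$$

Passing from any admissible data set to a nearby net point changes each $u_k'v_i(\lambda_\kappa)$ by at most $\eta\sqrt n$. So every undetected word satisfies the event in (8) at that net point.

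**Counting trees.** Let $N_0=p+1+\lceil\log_2|\mathcal N|\rceil$. The surviving words and the $p$ correct words form a tree under the prefix order. If at least $N_0$ wrong words survive, we can delete wrong leaves until exactly $N_0$ remain.

Such a tree is determined by scanning its vertices breadth first and marking which of the $n+1$ possible extensions of each vertex are wrong words in the tree. The number of possible trees is therefore at most

$$\binom{(N_0+p)(n+1)}{N_0}\le\big(2e(n+1)\big)^{N_0}.$$

Combine independence, (8), and a union bound over trees and net points. The probability that some admissible data set has at least $N_0$ survivors is at most

$$|\mathcal N|\big(16e\,\eta\,n(n+1)\big)^{N_0}\le|\mathcal N|\,2^{-N_0}<1.$$

Some choice of probes thus works for all admissible data sets. ∎

### A.5 Proof of Theorem 2

There are $np+n(p-1)K$ weights. The probes are bounded, $\rho_lI-\Sigma\succeq2I$, and $f_i\ge\frac14\|a_i\|^4-\frac12\|a_i\|^2$. This proves item 1.

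Order the blocks of weights as $a_1,Y_1,a_2,\dots,a_p$. Define a vector field $V^\varepsilon$ by dividing $\nabla_{a_i}F$ by $\varepsilon^{2i}$ and $\nabla_{Y_i}F$ by $\varepsilon^{2i+1}$. Its zeros are the critical points of $F$.

Each summand of (3) depends only on its own block and earlier blocks. As $\varepsilon\to0$, the field $V^\varepsilon$ therefore converges, with all derivatives on compact sets, to the triangular field

$$V^0=(\nabla_{a_1}f_1,\ \nabla_{Y_1}g_1,\ \dots,\ \nabla_{a_p}f_p).$$

**The zeros are uniformly bounded.** By the last test in (2), $\chi(E_i)$ equals one outside a compact set of the blocks on which it depends. Its derivatives are thus bounded. So are the derivatives of the probes as functions of $A$.

Take a zero of $V^\varepsilon$ with $\varepsilon\le1$, and put $R=\max_i\|a_i\|$. The equations for $Y_i$ give $\|Y_i\|_F\le C(1+R^2)$, where constants $C$ are independent of $\varepsilon$ and $\Sigma$. If $R>0$, pair the equation for a longest column $a_i$ with $a_i/R$. The terms $(a_j'a_i)^2$ and $\chi(E_{i-1})\|a_i\|^2$ contribute nonnegative amounts. Hence

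$$R^3\le R+C(1+R^2).$$

All zeros therefore lie in one compact set.

**The field $V^0$ has few zeros.** At a zero of $V^0$,

$$y_{jl}=(\rho_lI-\Sigma)^{-1}v_j(r_1,\dots,r_j),$$

so the decoder determines the other weights. Put $\mu_j=2\chi(E_{j-1})$, and let $i\in\{0,\dots,p-1\}$ be the largest index with $E_i<2$.

By (2), $E_j<1$ for $j<i$, so $\mu_1=\dots=\mu_i=0$. Apply Lemma 1 successively. Each $a_j$ with $j\le i$ is either $\pm\sqrt{\lambda_{\kappa_j}}u_{\kappa_j}$ for an unused letter $\kappa_j$, or zero, in which case we put $\kappa_j=n+1$.

No test up to level $i$ contributes $2$. The order test shows that $\kappa=(\kappa_1,\dots,\kappa_i)$ is a word. The first test gives $\|z_j\|<\sqrt8\,\eta\sqrt n$ for $j\le i$. Since $\sqrt8/(1-\eta)<3$, Proposition 1 shows that every wrong prefix of $\kappa$ is undetected. Thus $\kappa$ is correct or survives. By Proposition 2, there are at most $N_0+p$ possibilities.

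The word determines $\mu_{i+1}$. Lemma 1 then leaves at most $n+1$ choices of $a_{i+1}$ up to sign. For $j>i+1$ we have $\mu_j=2$, so $f_j$ is strongly convex in $a_j$ and forces $a_j=0$. Hence $V^0$ has at most $(n+1)(N_0+p)$ zeros up to signs.

**Each zero splits into at most three.** The Jacobian of $V^0$ is block triangular. At the zero just described, every diagonal block is invertible, except possibly that of $a_{i+1}$. If this block is invertible too, every sufficiently $C^1$-close field has exactly one zero nearby.

Otherwise, Lemma 1 gives $a_{i+1}=0$ and $\mu_{i+1}=\lambda_k$, with kernel $\mathbb Ru_k$. Set aside the coordinate $x=u_k'a_{i+1}$ and its equation. The remaining Jacobian is invertible, so the implicit function theorem solves the remaining equations in terms of $x$.

For $V^0$, this solution leaves the earlier blocks fixed and has $a_{i+1}=xu_k$. The equation set aside is then $x^3=0$. For a sufficiently $C^3$-close field, the same elimination gives a scalar function with nonzero third derivative on a fixed interval. By Rolle's theorem, it has at most three zeros there.

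**The types of the zeros.** Suppose $a_j=\pm\sqrt{\lambda_j}u_j$ for all $j\le i$. Then all tests through level $i$ vanish. This follows from Proposition 1, the ordering of the eigenvalues, and the bounds $r_j\le1$ and $\|Y_j\|_F^2\le n$. In particular, $\mu_{i+1}=0$.

Consequently, $V^0$ has a zero $\theta^*$ with $a_j=\sqrt{\lambda_j}u_j$ for all $j$. It is nondegenerate by Lemma 1.

At any zero other than the sign copies of $\theta^*$, let $j$ be the first index with $a_j\ne\pm\sqrt{\lambda_j}u_j$. Then $\mu_j=0$, and $a_j$ is zero or $\pm\sqrt{\lambda_k}u_k$ with $k>j$. Therefore

$$u_j'(\nabla^2_{a_j}f_j)u_j=\|a_j\|^2-\lambda_j\le-\gamma. \tag{9}$$

**One value of $\varepsilon$ works for all data.** Suppose one of items 2–4 fails along a sequence $(\varepsilon_\ell,\Sigma_\ell)$ with $\varepsilon_\ell\to0$. Assumption 2 defines a compact set, so we may assume that $\Sigma_\ell$ converges to an admissible $\Sigma$. The corresponding fields converge in $C^3$ on compact sets to the field $V^0$ of $\Sigma$.

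By the uniform bound, all their zeros eventually lie in arbitrarily small neighborhoods of the finitely many zeros of $V^0$. Each neighborhood contains at most three. This gives item 2 for large $\ell$.

Moreover, $\varepsilon_\ell^{-2j}\nabla^2_{a_j}F\to\nabla^2_{a_j}f_j$. By (9), every critical point is eventually a strict saddle, except for the sign copies of the unique critical point $\theta_\ell$ near $\theta^*$. Since $F$ is coercive, $\theta_\ell$ is its global minimum.

It remains to prove exact recovery. Let $u_k^\ell\to u_k$ be unit eigenvectors of $\Sigma_\ell$. For any $k\le n$, apply the reflection $I-2u_k^\ell(u_k^\ell)'$ to every decoder column. If $k\le p$, also negate column $k$. Leave all $Y_i$ fixed.

This map preserves $F$, because the decoder enters only through $\|a_i\|^2$, $a_i'\Sigma_\ell a_i$ and $(a_i'a_j)^2$. Its limit fixes $\theta^*$. It thus sends $\theta_\ell$ to a critical point tending to $\theta^*$, and uniqueness shows that it fixes $\theta_\ell$ for large $\ell$.

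Hence $(u_k^\ell)'a_j=0$ at $\theta_\ell$ whenever $k\ne j$. So $a_j$ is a multiple of $u_j^\ell$, and it is nonzero because $\|a_j\|^2\to\lambda_j$. Items 2–4 therefore hold for all large $\ell$, a contradiction. ∎
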